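\documentclass[final,1p,number,sort&compress]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{frontmatter}
\title{The optimally scaled SR decomposition of a random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well block diagonal scaling can condition the factors in the SR decomposition, without pivoting, of a $2n\times 2n$ standard Gaussian matrix. If $\kappa_S$ is the smallest spectral condition number of the symplectic factor, then $n^2/\kappa_S$ converges to the standard exponential law. With probability tending to one, minimizing the Frobenius norm of each pair of columns is optimal up to a factor $1+o(1)$, whereas making all column norms equal loses a factor of at least $(1-o(1))\log n$. We also find the limit law for the triangular factor, and one scaling that is asymptotically optimal for both factors.
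\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:1}

Eigenvalue algorithms that preserve Hamiltonian or symplectic structure often use the SR decomposition in place of the QR factorization. The price is a transformation that may be badly conditioned. Here we ask how high this price is for a typical matrix, once the freedom in the decomposition has been fully used.

Let
\[
 J=\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix},\qquad
 J_1=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
 \widehat J=\diag(J_1,\ldots,J_1),
\]
where $n\ge2$. The permuted SR decomposition of a nonsingular $G\in\RR^{2n,2n}$ is $G=SR$ with $S^TJS=\widehat J$ and $R$ upper triangular. It exists when the leading submatrices of even order of $G^TJG$ are nonsingular~\cite{Elsner}. The other decompositions of $G$ are $(SD^{-1})(DR)$ with $D\in\mathcal D$, where $\mathcal D$ consists of the matrices $\diag(D_1,\ldots,D_n)$ with upper triangular $2\times2$ blocks of determinant one. Put
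\[
 \kappa_S=\min_{D\in\mathcal D}\kappa_2(SD^{-1}),\qquad
 \kappa_R=\min_{D\in\mathcal D}\kappa_2(DR).
\]

Fa{\ss}bender and Rozlo\v{z}n\'{\i}k~\cite{FR} compared several choices of $D$ and bounded the singular values of the factors through the leading submatrices of $G^TJG$. Fa{\ss}bender, Rozlo\v{z}n\'{\i}k and Singer~\cite{FRS} extended the theorem of van der Sluis~\cite{vdS} to this setting. For the factor $S$ they first construct a scaling $\breve D$ that minimizes the Frobenius norm of each pair of columns. They then construct an \emph{equilibration}, a scaling after which all columns have the same norm, and prove it optimal up to a factor that depends on $S$ and is at least $\sqrt{2n}$. In their examples equilibration sometimes helps and sometimes hurts. They also remark that a scaling chosen for one factor need not suit the other.

These results do not say how large $\kappa_S$ and $\kappa_R$ usually are, or which behavior is the usual one. We answer both questions when $G$ is \emph{Gaussian}, that is, has independent standard normal entries. As $n\to\infty$,
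\begin{equation}
 \PP(\kappa_S\le tn^2)\longrightarrow e^{-1/t},\qquad t>0.
 \label{1.1}
\end{equation}
The ratio $\kappa_2(S\breve D^{-1})/\kappa_S$ tends to one in probability. For every equilibration the corresponding ratio is at least $(1-o(1))\log n$, with probability tending to one. So the intermediate scaling of~\cite{FRS} is typically better than the final one. The variable $\kappa_R/n^2$ also has an explicit limit law. Changing the last $o(n)$ blocks of $\breve D$ gives a scaling that is asymptotically optimal for both factors.

The model for \eqref{1.1} is Edelman's limit law for $\kappa_2(G)/n$~\cite{Edelman}. The closest probabilistic studies of a nonorthogonal factorization that we know concern Gaussian elimination without pivoting, and are due to Yeung and Chan~\cite{YC} and to Sankar, Spielman and Teng~\cite{SST}. We are not aware of an earlier limit law for the conditioning of the SR factors.

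Section~\ref{sec:2} collects preliminary facts. In Section~\ref{sec:3} we find, for every $n$, the exact law of the largest norm of the projectors associated with the decomposition. Sections~\ref{sec:4} and~\ref{sec:5} treat the optimal scaling and the equilibration of $S$, and Section~\ref{sec:6} treats $R$. Related factorizations and examples follow in Sections~\ref{sec:7} and~\ref{sec:8}.

\section{Preliminary lemmata}
\label{sec:2}

Norms without a subscript are spectral or Euclidean. The letters $C,c$ denote positive absolute constants. The symbols $O_P$ and $o_P$ refer to bounds in probability, and \emph{with high probability} means with probability tending to one.

We call a random, almost surely nonsingular $G$ \emph{left invariant} if $OG$ has the law of $G$ for every orthogonal $O$. Its orthogonal QR factor $Q$, normalized by a positive diagonal of the triangular factor, is then Haar distributed. Since $G$ and $Q$ have the same symplectic factors, results on $S$ for Gaussian matrices hold for all left invariant matrices. In the proofs we therefore take $G$ Gaussian. The decomposition exists almost surely.

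Let $G_k$ and $Q_k$ consist of the first $2k$ columns of $G$ and $Q$, and let $V_k$ be their range. Write $S=(S_1,\ldots,S_n)$ with $S_j\in\RR^{2n,2}$, and put
\begin{equation}
 E_j=S_jJ_1^TS_j^TJ,\qquad
 \Pi_k=\sum_{j\le k}E_j=X(X^TJX)^{-1}X^TJ,
 \label{2.1}
\end{equation}
where $X$ is any basis matrix of $V_k$. Thus $\Pi_k$ projects onto $V_k$ along $(JV_k)^\perp$. Define
\[
 K_k=\|\Pi_k\|=\frac1{\sigma_{\min}(Q_k^TJQ_k)},\qquad K=\max_{0<k<n}K_k,
\]
with $K_0=0$ and $K_n=1$.

Let $d_j=\det(S_j^TS_j)^{1/2}$, and let $P_j$ be the orthogonal projector onto the range of $S_j$. Both depend only on $V_{j-1}$ and $V_j$. The block $\breve D_j$ of \cite[Theorem~4.2]{FRS} is the Cholesky factor of $S_j^TS_j/d_j$. For $\breve S=S\breve D^{-1}$ we therefore have $\breve S_j^T\breve S_j=d_jI_2$, and
\begin{equation}
 \breve S_j\breve S_j^T=d_jP_j,\qquad
 \|E_jJ^Tv\|=d_j\|P_jv\|,\qquad
 |K_j-K_{j-1}|\le d_j\le K_j+K_{j-1}.
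 \label{2.2}
\end{equation}
Finally, let $u_j$ be the normalized first column of $S_j$, and let $V_j'$ be the span of the first $2j-1$ columns of $G$. Up to sign, $u_j$ is the only unit vector in $V_j'$ with $Ju_j\perp V_j'$.

Comparing optimal condition numbers with norms of projectors is a familiar device; see Demmel~\cite{Demmel}. We use it in the following form.

\begin{lemma}
\label{lm2.1}
For all $F\in\RR^{2n,2n}$, $D\in\mathcal D$ and $0<k<n$,
\begin{equation}
 \|FSD^{-1}\|^2\ge2\|F\Pi_kJ^TF^T\|-\|FJF^T\|.
 \label{2.3}
\end{equation}
Moreover, $\kappa_2(SD^{-1})=\|SD^{-1}\|^2$ and
\begin{equation}
 2K-1\le\kappa_S\le\kappa_2(\breve S)=\Big\|\sum_{j=1}^nd_jP_j\Big\|\le1+2\sum_{k=1}^{n-1}K_k.
 \label{2.4}
\end{equation}
\end{lemma}

\begin{proof}
The identities
\[
 (2\Pi_k-I)J^T=S\diag(I_{2k},-I_{2n-2k})\widehat J^TS^T,\qquad S^{-1}=\widehat J^TS^TJ
\]
remain true when $S$ is replaced by $SD^{-1}$. They give the first two assertions. Taking $F=I$ and using \eqref{2.2} gives \eqref{2.4}.
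\end{proof}

The next lemma is a skew-symmetric relative of the estimate for the inverse of a Gaussian matrix in~\cite{SST}. Its bound does not depend on $B$.

\begin{lemma}
\label{lm2.2}
Let $B$ be a fixed skew-symmetric matrix and $x$ a fixed unit vector. Let $\Gamma$ be Gaussian with an even number of columns, and suppose that $\Gamma^TB\Gamma$ is almost surely nonsingular. Then $y=(\Gamma^TB\Gamma)^{-1}\Gamma^TBx$ satisfies $\PP(\|y\|>t)\le1/t$ for $t>0$.
\end{lemma}

\begin{proof}
Write $\Gamma=x\xi^T+H$, where $\xi=\Gamma^Tx$ is Gaussian and independent of $H$. With $A=H^TBH$ and $b=H^TBx$ we have
\[
 \Gamma^TBx=b,\qquad \Gamma^TB\Gamma=A+b\xi^T-\xi b^T.
\]
The skew-symmetric matrix $\left(\begin{smallmatrix}A&b\\-b^T&0\end{smallmatrix}\right)$ has odd order. Hence there is a pair $(a,a_0)\ne0$, depending only on $H$, with $Aa=a_0b$ and $b^Ta=0$. If $a=0$, then $b=0$ and $y=0$. Otherwise $\Gamma^TB\Gamma a=(a_0+\xi^Ta)b$, so $y=a/(a_0+\xi^Ta)$. Given $H$, the number $1/\|y\|$ is then the modulus of a normal variable of variance one.
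\end{proof}

We shall also use four standard facts.
\begin{itemize}
\item[(F1)] We have $\PP(\|G\|>4\sqrt n)\le e^{-n/2}$. An $a\times b$ Gaussian matrix with $a\ge b$ has $\sigma_{\min}\le\varepsilon(\sqrt a-\sqrt{b-1})$ with probability at most $(C\varepsilon)^{a-b+1}+e^{-ca}$~\cite{RV}.
\item[(F2)] The squared length of the projection of a unit vector of $\RR^m$ onto a uniformly random subspace of dimension $d$ lies between $7d/(8m)$ and $9d/(8m)$, except with probability at most $2e^{-cd}$~\cite{DG}.
\item[(F3)] Split $\RR^m$ into orthogonal subspaces of dimensions at least $d\ge3$, and let $O$ rotate them independently and uniformly. Fix a symmetric $Z$ and unit vectors $u,v$ with components $u^{(a)},v^{(a)}$. Let $\zeta_a$ be the mean eigenvalue of the compression of $Z$ to the $a$th subspace. Then \cite[Theorem~5.17]{Meckes}
\[
 \PP\Big(\Big|u^TOZO^Tv-\sum_a\zeta_a\,(u^{(a)})^Tv^{(a)}\Big|>t\|Z\|\Big)\le Ce^{-cdt^2}.
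\]
\item[(F4)] If $X\ge0$ and $\PP(X>t)\le a/t$ for all $t>0$, then $\min(X,an^3)$ has mean at most $a(1+3\log n)$ and differs from $X$ with probability at most $n^{-3}$. So a sum of at most $n$ such variables, with parameters $a_j$, is $O_P(\log n\sum a_j)$.
\end{itemize}

\section{The exact law of the projector norms}
\label{sec:3}

Let $\sigma_{r,h}$ be the $h$th smallest singular value of the leading $r\times r$ submatrix of a skew-symmetric matrix of order $2n$. Nonzero singular values occur in pairs, so we keep only the indices with $1\le h<r$ and $r-h$ odd. Interlacing reads
\begin{equation}
 0\le\sigma_{r,h}\le\sigma_{r\pm1,h+1}.
 \label{3.1}
\end{equation}
We need the following theorem on Gelfand--Tsetlin patterns; see Defosseux~\cite{Defosseux}. If $0<x_1<\dots<x_n$ and $Q$ is Haar distributed, then the array $(\sigma_{r,h})_{r<2n}$ of $Q^T\diag(x_1J_1,\ldots,x_nJ_1)Q$ is uniformly distributed on the polytope given by \eqref{3.1} and $\sigma_{2n,2b-1}=x_b$.

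Let $\lambda$ be the set of our indices $(r,h)$ with $h<\min(r,2n-r)$. It has
\[
 N=n(n-1)/2
\]
elements. With the order \eqref{3.1}, it is the staircase Young diagram $(n-1,\ldots,1)$ turned through $45$ degrees. The cell $(r,h)$ has hook length $2h-1$. The corners, which are the minimal cells, are $(2k,1)$ for $0<k<n$. Let $\mathcal P\subset[0,1]^\lambda$ be the polytope defined by \eqref{3.1}.

\begin{lemma}
\label{lm3.1}
The array $(\sigma_{r,h})_{(r,h)\in\lambda}$ of $Q^TJQ$ is uniformly distributed on $\mathcal P$. Its corner entries are $\sigma_{2k,1}=1/K_k$.
\end{lemma}

\begin{proof}
Apply the quoted theorem with $x_b=1+b\varepsilon$. All entries are at most $1+n\varepsilon$. If $(r,h)\notin\lambda$, then $h>2n-r$, and $\sigma_{r,h}\ge\sigma_{2n,h-2n+r}>1$. No inequality bounds an entry in $\lambda$ from below by an entry outside $\lambda$. Given the entries outside $\lambda$, those in $\lambda$ are therefore uniform on a set between $\mathcal P$ and $(1+n\varepsilon)\mathcal P$. Let $\varepsilon\to0$, and use the continuity of singular values and the orthogonal similarity of $J$ and $\widehat J$.
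\end{proof}

Random fillings of the staircase are well known in the theory of sorting networks. The semicircle law for the extreme corner, which appears in part (c) below, is due to Angel, Holroyd, Romik and Vir\'ag~\cite{AHRV}. Gorin and Rahman~\cite{GR} related the entries near the corners to skew-symmetric Gaussian matrices. Put
\[
 \rho_k=\prod_{a=1}^{k-1}\frac{2a+1}{2a}\prod_{a=1}^{n-k-1}\frac{2a+1}{2a}.
\]
By Wallis's formula, $\rho_k\le\frac4\pi\sqrt{k(n-k)}\le 2n/\pi$, and the first inequality is asymptotically an equality as $k,n-k\to\infty$.

\begin{theorem}
\label{tm3.2}
Let $G$ be left invariant.
\begin{itemize}
\item[(a)] For $t\ge1$ we have $\PP(K\le t)=(1-1/t)^N$.
\item[(b)] For distinct $k,l\in\{1,\ldots,n-1\}$ and $t>0$,
\[
 \PP(K_k>t)\le\rho_k/t,\qquad \PP(K_k>t,\ K_l>t)\le n^2/t^2.
\]
\item[(c)] As $n\to\infty$, the points $(k/n,N/K_k)$, $0<k<n$, converge in distribution to a Poisson process on $[0,1]\times[0,\infty)$ with intensity $\frac8\pi\sqrt{x(1-x)}\,dx\,dy$.
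\end{itemize}
\end{theorem}

\begin{proof}
The polytope $\mathcal P$ is a union of congruent simplices, one for each admissible ordering of the cells. So the ordering is uniform, and the sorted entries are independent of it and distributed as $N$ sorted independent uniform variables on $[0,1]$. The smallest entry is $1/K$. This proves (a).

By the hook length formula~\cite{FRT}, a diagram $\mu$ has $|\mu|!/H(\mu)$ admissible orderings, where $H(\mu)$ is the product of its hook lengths. Its polytope thus has volume $1/H(\mu)$. Removing the $k$th corner of $\lambda$ shortens by one the hooks of lengths $3,5,\ldots,2k-1$ on one side and $3,5,\ldots,2(n-k)-1$ on the other. Two corners $k,l$ affect exactly one common hook, of length $2|k-l|+1$, and no hook is affected by three corners. If $\mu$ is obtained by removing the corners $k_1,\ldots,k_m$, then
\begin{equation}
 \frac{H(\lambda)}{H(\mu)}=\prod_a\rho_{k_a}\prod_{a<b}\frac{4(k_a-k_b)^2}{4(k_a-k_b)^2-1}.
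 \label{3.2}
\end{equation}
Dropping the inequalities between these corners and the other cells shows that $\PP(K_{k_1},\ldots,K_{k_m}>t)$ is at most $t^{-m}H(\lambda)/H(\mu)$. The cases $m=1,2$ give (b).

The $m$ smallest entries occupy the distinct corners $k_1,\ldots,k_m$, in this order, with probability
\[
 \frac{(N-m)!}{N!}\,\frac{H(\lambda)}{H(\mu)}\ge\prod_a\frac{\rho_{k_a}}N.
\]
For $m=1$ equality holds, so $(\rho_k/N)$ is a probability distribution. For fixed $m$, independent samples from it are distinct with probability $1-O(1/n)$. Hence the positions of the $m$ smallest entries are within total variation distance $O(1/n)$ of independent samples. The law of $k/n$ for one sample tends to the density $\frac8\pi\sqrt{x(1-x)}$. The values of these entries are independent of their positions, and after multiplication by $N$ they converge to the first $m$ points of a Poisson process of rate one. This proves (c).
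\end{proof}

\section{Optimal block-column scaling of $S$}
\label{sec:4}

By Theorem~\ref{tm3.2}, the lower bound in \eqref{2.4} has order $n^2$. For the upper bound, (F4) gives only $O_P(n^2\log n)$. We close the gap in two steps. First we show that distant pairs of columns are nearly orthogonal. Then we show that among nearby indices at most one $K_k$ matters.

\begin{lemma}
\label{lm4.1}
Let $1\le i<j\le n$ and $L=j-i\ge2$. There is a variable $Y_{ij}\ge0$ with $\PP(Y_{ij}>t\mid G_i)\le16/t$ for all $t>0$ such that, outside an event of probability at most $Ce^{-cL}$,
\[
 d_j\|P_iP_j\|\le8nL^{-1/2}\,Y_{ij}.
\]
\end{lemma}

\begin{proof}
Condition first on $V_{j-1}$ and $V_j$. This fixes the range of $S_j$, while $V_{j-1}\cap V_i^\perp$ is a uniformly random subspace of $V_{j-1}$ of dimension $2(L-1)$. Choose an orthonormal pair $f_1,f_2$ in $V_{j-1}$ whose span contains the orthogonal projection of the range of $S_j$ onto $V_{j-1}$. Apply (F2) to $f_1$, $f_2$ and $(f_1\pm f_2)/\sqrt2$. By polarization, outside an event of probability at most $Ce^{-cL}$, every $v$ in their span satisfies
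\begin{equation}
 \dist(v,V_i)^2\ge\frac{L-1}{2(j-1)}\|v\|^2\ge\frac L{4n}\|v\|^2.
 \label{4.1}
\end{equation}
A component orthogonal to $V_{j-1}$ contributes fully to the distance. So \eqref{4.1} also holds for all $v$ in the range of $S_j$. By (F1) we may assume $\|G\|\le4\sqrt n$ as well.

Now let $x$ be a unit vector determined by $G_i$. The matrix $B=J(I-\Pi_i)=(I-\Pi_i)^TJ(I-\Pi_i)$ is skew-symmetric. For $l>i$ let $\Gamma_l$ consist of the columns $2i+1,\ldots,2l$ of $G$. Formula \eqref{2.1} with $X=(G_i,(I-\Pi_i)\Gamma_l)$ gives
\[
 \Pi_lx=\Pi_ix+(I-\Pi_i)\Gamma_ly_l(x),\qquad
 y_l(x)=(\Gamma_l^TB\Gamma_l)^{-1}\Gamma_l^TBx.
\]
Thus $\dist(\Pi_lx,V_i)\le\|G\|\,\|y_l(x)\|$. Applying \eqref{4.1} to $v=E_jx=\Pi_jx-\Pi_{j-1}x$, we obtain
\[
 \|E_jx\|\le8nL^{-1/2}\big(\|y_j(x)\|+\|y_{j-1}(x)\|\big).
\]
Take $x=J^Tv_1$ and $x=J^Tv_2$, where $v_1,v_2$ is an orthonormal basis of the range of $S_i$. Let $Y_{ij}$ be the sum of the four resulting norms $\|y_l(x)\|$. The inequality follows from \eqref{2.2}. The tail bound follows from Lemma~\ref{lm2.2}, applied conditionally on $G_i$ alone.
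\end{proof}

From now on put
\[
 \ell=n^{0.2},\qquad\tau=n^{1.7},\qquad
 w_{ij}=\|\breve S_i^T\breve S_j\|=\sqrt{d_id_j}\,\|P_iP_j\|.
\]

\begin{proposition}
\label{prop4.2}
With probability $1-O(n^{-0.2})$ the following statements hold.
\begin{itemize}
\item[(a)] If $0<|k-l|\le3\ell$, then $\min(K_k,K_l)\le\tau$.
\item[(b)] $\sum_{|i-j|>\ell}w_{ij}^2\le n^{3.8}$.
\item[(c)] For every nonempty $\mathcal I\subset\{1,\ldots,n\}$,
\[
 \Big\|\sum_{j\in\mathcal I}d_jP_j\Big\|\le2\max_{j\in\mathcal I}\max(K_{j-1},K_j)+Cn^{1.9}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
By Theorem~\ref{tm3.2}(b), statement (a) fails with probability at most $3n\ell\cdot n^2/\tau^2=3n^{-0.2}$.

Since $\|P_iP_j\|\le1$, Lemma~\ref{lm4.1} gives $w_{ij}^2\le8n(j-i)^{-1/2}d_iY_{ij}$ for all $j-i>\ell$, except with probability $Cn^2e^{-c\ell}$. The variable $d_i$ is determined by $G_i$, and $\PP(d_i>t)\le Cn/t$. Truncate all $d_i$ and $Y_{ij}$ as in (F4). With probability $1-O(1/n)$ this changes none of them. Conditioning on $G_i$ shows that each truncated product has mean at most $Cn\log^2n$. The truncated upper bound for the sum in (b) therefore has mean at most
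\[
 Cn^2\log^2n\sum_{i<j}(j-i)^{-1/2}\le Cn^{3.5}\log^2n.
\]
Markov's inequality gives (b).

We deduce (c) from (a) and (b). Its left side is the norm of the Gram matrix $(\breve S_i^T\breve S_j)_{i,j\in\mathcal I}$, and so is at most the norm of $(w_{ij})_{i,j\in\mathcal I}$. The part with $|i-j|>\ell$ has norm at most $n^{1.9}$. For the other part use $w_{ij}\le\sqrt{d_id_j}$ and the Schur test with weights $\sqrt{d_j}$. Its norm is at most
\[
 \max_i\sum_{j\in\mathcal I,\ |j-i|\le\ell}d_j\le\max_i\sum_{j\in\mathcal I,\ |j-i|\le\ell}(K_{j-1}+K_j).
\]
Each $K_k$ occurs at most twice in such a sum, and at most one of them exceeds $\tau$. The others contribute $O(\ell\tau)=O(n^{1.9})$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{tm4.3}
Let $G\in\RR^{2n,2n}$ be left invariant. With probability $1-O(n^{-0.2})$,
\[
 2K-1\le\kappa_S\le\kappa_2(S\breve D^{-1})\le2K+Cn^{1.9}.
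\]
As $n\to\infty$, the variable $n^2/\kappa_S$ converges in distribution to the exponential law of mean one, and $\kappa_2(S\breve D^{-1})/\kappa_S\to1$ in probability.
\end{theorem}

\begin{proof}
Combine \eqref{2.4} with Proposition~\ref{prop4.2}(c). By Theorem~\ref{tm3.2}(a),
\[
 \PP(2K\le tn^2)=\Big(1-\frac2{tn^2}\Big)^{n(n-1)/2}\longrightarrow e^{-1/t},\qquad t>0.
\]
In particular $n^{1.9}/K\to0$ in probability, and both limits follow.
\end{proof}

For fixed $n$ we obtain a lower bound and the exact tail.

\begin{corollary}
\label{cor4.4}
Let $G$ be left invariant and let $n\ge2$ be fixed. Then
\[
 \PP(\kappa_S\le t)\le\Big(\frac{t-1}{t+1}\Big)^N\quad(t\ge1),\qquad
 \lim_{t\to\infty}t\,\PP(\kappa_S>t)=n(n-1).
\]
In particular, $\kappa_S$ has infinite mean.
\end{corollary}

\begin{proof}
The first inequality follows from \eqref{2.4} and Theorem~\ref{tm3.2}(a). It shows that the lower limit is at least $2N$. Fix $0<\varepsilon<1$. If $\sum_{k<n}K_k>s$, then either $K>(1-\varepsilon)s$ or two of the $K_k$ exceed $\varepsilon s/n$. These events have probabilities at most $N/((1-\varepsilon)s)$ and $O(s^{-2})$. Take $s=(t-1)/2$ in \eqref{2.4}, let $t\to\infty$, and then let $\varepsilon\to0$.
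\end{proof}

\section{Equilibration of the columns of $S$}
\label{sec:5}

No scaling in $\mathcal D$ changes the directions $u_j$, and an equilibration gives all of them the same weight. The angles between these directions have a simple law.

\begin{lemma}
\label{lm5.1}
Let $G$ be Gaussian and $L=j-i\ge1$. Then $(u_i^Tu_j)^2$ is independent of the first $2i-1$ columns of $G$. It has the law of a squared coordinate of a uniform unit vector in $\RR^{2L+1}$.
\end{lemma}

\begin{proof}
Condition on these columns and write $u=u_i$. The space $\mathcal H=\{u,Ju\}^\perp$ is invariant under $J$, and $V_i'=\spn(u)\oplus(V_i'\cap\mathcal H)$. Let $\Gamma$ consist of the next $2L$ columns, and put $\xi=\Gamma^TJu$. Without changing $V_j'$, we may multiply $\Gamma$ on the right by an orthogonal matrix depending on $\xi$, and remove the components along $u$. So we may assume that its columns are
\[
 \|\xi\|Ju+h_1,\quad h_2,\quad\ldots,\quad h_{2L},
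\]
where the $h_a$ are independent Gaussian vectors in $\mathcal H$, independent of $\xi$.

The space $V=(V_i'\cap\mathcal H)+\spn(h_2,\ldots,h_{2L})$ has odd dimension $2j-3$. It therefore contains a unit vector $r$ with $Jr\perp V$, which we choose as a function of $V$. Then $\gamma=h_1^TJr$ is standard normal and independent of $\xi$. For $v=\|\xi\|r-\gamma u\in V_j'$, the vector $Jv$ is orthogonal to $V$, to $u$ and to $\|\xi\|Ju+h_1$, and hence to $V_j'$. Thus $u_j=\pm v/\|v\|$, and $(u_i^Tu_j)^2=\gamma^2/(\gamma^2+\|\xi\|^2)$.
\end{proof}

\begin{theorem}
\label{tm5.2}
Let $G\in\RR^{2n,2n}$ be left invariant and let $\varepsilon>0$. With high probability, every $D\in\mathcal D$ for which all columns of $SD^{-1}$ have equal norm satisfies
\[
 \kappa_2(SD^{-1})\ge(1-\varepsilon)\,\kappa_S\log n.
\]
\end{theorem}

\begin{proof}
For $\Omega=\sum_ju_ju_j^T$ we have
\[
 \|\Omega\|\ge\frac{\tr\Omega^2}{\tr\Omega}=1+\frac2n\sum_{L=1}^{n-1}\sum_{i=1}^{n-L}(u_i^Tu_{i+L})^2.
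\]
By Lemma~\ref{lm5.1}, each summand has mean $1/(2L+1)$ and standard deviation at most $1/L$. So the right side has mean $\log n+O(1)$. For fixed $L$, the summands with $i$ in one residue class modulo $L$ are independent, and there are at most $n/L$ of them. Adding the standard deviations of the $L$ classes bounds that of the inner sum by $\sqrt{n/L}$. The right side thus has standard deviation at most $4$, and $\|\Omega\|\ge\log n-O_P(1)$.

Let $\delta$ be the common column norm. The first column in the $j$th pair is $\pm\delta u_j$. If $\vartheta_j\le\pi/2$ is the angle between the lines of the two columns, then $d_j=\delta^2\sin\vartheta_j$. Hence $\delta^2\ge d_{\max}=\max_jd_j$, and the second column is within distance $2\delta\sin(\vartheta_j/2)\le\sqrt2\,d_j/\delta$ of $\pm\delta u_j$. It follows that
\[
 \|SD^{-1}\|\ge\sqrt2\,\delta\Big(\|\Omega\|^{1/2}-d_{\max}^{-1}\Big(\sum_jd_j^2\Big)^{1/2}\Big).
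\]
By \eqref{2.2} and Proposition~\ref{prop4.2}(a), with high probability $d_{\max}\ge K-\tau$, and $K-\tau=(\frac12+o_P(1))\kappa_S$.

It remains to show that $\sum_jd_j^2=O_P(n^4)$. For $a>0$, the bound $\PP(d_j>t)\le Cn/t$ gives $\PP(d_{\max}>an^2)\le C/a$. It also shows that $\sum_j\min(d_j,an^2)^2$ has mean at most $Can^4$, which proves the claim. The expression in parentheses above is therefore at least $\sqrt{\log n}-O_P(1)$, and it does not depend on $D$. Squaring completes the proof.
\end{proof}

\section{Optimal block-row scaling of $R$}
\label{sec:6}

The factor $R$ depends on more than the subspaces $V_k$, and the results of this section are for Gaussian $G$ only. Put $M_k=\|(G_k^TJG_k)^{-1}\|$. By \eqref{2.1}, $M_k=\|G^{-1}\Pi_kJ^TG^{-T}\|$.

\begin{lemma}
\label{lm6.1}
For $1\le k\le n$ and $t>0$ we have $\PP(M_k>t)\le Ct^{-1}\sqrt{n/(n-k+1)}$.
\end{lemma}

\begin{proof}
Let $A=G_k^TJG_k$, and write $G_k=(G',g)$ with last column $g$. Since $G_k^TJu_k=(g^TJu_k)e_{2k}$,
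\[
 \|A^{-1}e_{2k}\|=\|G'^+u_k\|/|g^TJu_k|,
\]
where $+$ denotes the pseudoinverse. Here $g^TJu_k$ is standard normal and independent of $G'$. Given the range of $G'$, the vector $u_k$ is fixed up to sign, while the left singular vectors form a uniform basis of that range, independent of the singular values. So $\|G'^+u_k\|^2$ has the law of a diagonal entry of $(G'^TG')^{-1}$, which is $1/\chi^2_{2(n-k)+2}$. Consequently
\[
 \PP(\|A^{-1}e_{2k}\|>s)\le\frac C{s\sqrt{n-k+1}}.
\]
We finish as in~\cite{SST}. The law of $A$ is invariant under orthogonal similarity, so $e_{2k}$ may be replaced by an independent uniform unit vector $\theta$. Given $A$, we have $\|A^{-1}\theta\|\ge M_k/(2\sqrt n)$ with probability at least $c$.
\end{proof}

Let $p=n-\lceil n^{0.99}\rceil$. Define $D^\circ\in\mathcal D$ as follows. For $j\le p$ take $D_j^\circ=\breve D_j$. For $j>p$ apply the construction of $\breve D_j$ to the $j$th block column $G^{-1}S_j$ of $R^{-1}$, so that $G^{-1}S_j(D_j^\circ)^{-1}$ has orthogonal columns of equal norm. Write $S^\circ=S(D^\circ)^{-1}$.

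\begin{theorem}
\label{tm6.2}
Let $G\in\RR^{2n,2n}$ be Gaussian. As $n\to\infty$, the variable $\kappa_R/n^2$ converges in distribution to $\sqrt{\xi_+\xi_-}$, where for $s,t>0$
\[
 \PP(\xi_+\le s,\ \xi_-\le t)=\exp\Big(-\frac8\pi\int_0^1\max\Big\{\frac xs,\frac1{xt}\Big\}\sqrt{x(1-x)}\,dx\Big).
\]
Both $\kappa_2(D^\circ R)/\kappa_R$ and $\kappa_2(S^\circ)/\kappa_S$ tend to one in probability.
\end{theorem}

\begin{proof}
We have $\|DR\|=\|G^TJSD^{-1}\|$ and $\|(DR)^{-1}\|=\|G^{-1}SD^{-1}\|$. We treat both as $\|FSD^{-1}\|$, with the following parameters:
\[
 \begin{array}{c|ccc}
 F&z_k&\phi&\nu\\ \hline
 G^TJ&2(n-k)&16n&n^3\\
 G^{-1}&1/(2(n-k))&n^{-0.97}&n
 \end{array}
\]
By (F1) with $\varepsilon=1/\log n$, with high probability $\|G\|\le4\sqrt n$ and
\begin{equation}
 \sigma_{\min}(G_j)\ge\frac{c(n-j+1)}{\sqrt n\log n},\qquad j=1,\ldots,n.
 \label{6.1}
\end{equation}
For large $n$ we then have $\|Fv\|^2\le\phi\|v\|^2$ on $V_p$. Note also that $z_k\le\phi$ for $k\le p$, and that $\phi n^{1.95}=o(\nu)$. We claim that
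\begin{equation}
 \min_{D\in\mathcal D}\|FSD^{-1}\|^2\ \text{ and }\ \|FS^\circ\|^2\ \text{ both equal }\ 2\max_{0<k<n}z_kK_k+o_P(\nu).
 \label{6.2}
\end{equation}

\emph{Step 1: the limit of the maxima.} Let $\xi_\pm$ be the maximum of $(1-x)^{\pm1}/y$ over the Poisson process of Theorem~\ref{tm3.2}(c). These variables are positive and finite and have the stated joint law. The two values of $2\max_kz_kK_k/\nu$ converge jointly to $2\xi_+$ and $\xi_-/2$. Indeed, only the unbounded weight near $x=1$ needs attention, and Theorem~\ref{tm3.2}(b) gives
\[
 \PP\Big(\max_{(1-\eta)n<k<n}\frac{K_k}{n-k}>\varepsilon n\Big)\le\frac{C\sqrt\eta}\varepsilon.
\]
So \eqref{6.2} implies the assertions about $R$.

\emph{Step 2: the last blocks.} For $j>p$, the definition of $D_j^\circ$ gives
\begin{align*}
 \|G^{-1}S_j^\circ\|^2&=\|G^{-1}E_jJ^TG^{-T}\|\le M_j+M_{j-1},\\
 \|S_j^\circ\|^2&=d_j\kappa_2(S_j^\circ)\le d_j\kappa_2(G_j)\le\frac{Cn\log n}{n-j+1}\,d_j,
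\end{align*}
where we used \eqref{6.1}. By Lemma~\ref{lm6.1}, Theorem~\ref{tm3.2}(b) and (F4),
\[
 \sum_{k=p}^n\Big(M_k+\frac{K_k}{n-k+1}\Big)=O_P(n^{0.995}\log n).
\]
Hence $\sum_{j>p}\|S_j^\circ\|^2=o_P(n^2)$. This gives $\kappa_2(S^\circ)\le\kappa_2(\breve S)+o_P(n^2)$, and the assertion about $S$ follows from Theorem~\ref{tm4.3}. For both choices of $F$ we also obtain
\begin{equation}
 \sum_{j>p}\|FS_j^\circ\|^2+\|FJF^T\|+\max_{p\le k<n}z_kK_k=o_P(\nu).
 \label{6.3}
\end{equation}

\emph{Step 3: a low rank approximation.} Let $\mathcal L=\{k<p:K_k>n^{1.95}\}$. By Theorem~\ref{tm3.2}, with high probability
\[
 |\mathcal L|\le n^{0.06},\qquad K\le n^{2.01},\qquad K_p\le n^{1.95},
\]
and the elements of $\mathcal L\cup\{0\}$ are at least $n^{0.8}$ apart. We work on this event and on that of Proposition~\ref{prop4.2}.

Let $U_k\in\RR^{2n,2}$ be an orthonormal basis, chosen as a function of $V_k$, of the dominant invariant plane of the skew-symmetric matrix $\Pi_kJ^T=Q_k(Q_k^TJQ_k)^{-1}Q_k^T$. Its range lies in $V_k$, and $\|Q_k^TJU_k\|=1/K_k$. Let $k\in\mathcal L$. Then $K_{k\pm1}\le\tau$, and \eqref{3.1} gives $\sigma_{2k,3}\ge\sigma_{2k-2,1}\ge1/\tau$. Therefore
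\begin{equation}
 \Pi_kJ^T=\pm K_kU_kJ_1U_k^T+\Delta_k,\qquad\|\Delta_k\|\le\tau,
 \label{6.4}
\end{equation}
where $\Delta_k$ is skew-symmetric with range in $V_k$. Both $E_kJ^T$ and $-E_{k+1}J^T$ are within $2\tau$ of the first term. Comparing norms, and then the products of these matrices with their transposes, we find for $j=k,k+1$ that
\[
 |d_j-K_k|\le2\tau,\qquad\|P_j-U_kU_k^T\|\le C\tau/K_k\le Cn^{-0.25}.
\]
Let $W$ have the block columns $\sqrt{2K_k}\,U_k$, $k\in\mathcal L$. Apply Proposition~\ref{prop4.2}(c) to the indices $j\le p$ with $j,j-1\notin\mathcal L$. This gives
\begin{equation}
 \Big\|\sum_{j\le p}d_jP_j-WW^T\Big\|\le Cn^{1.95},
 \label{6.5}
\end{equation}
and the difference has its range in $V_p$. For distinct $k,l\in\mathcal L$ we have $\sqrt{K_kK_l}\,\|U_k^TU_l\|\le Cw_{kl}+Cn^{1.76}$. By Proposition~\ref{prop4.2}(b), the off-diagonal blocks of $W^TW$ thus have total Frobenius norm $O(n^{1.9})$.

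\emph{Step 4: the action of $F$.} We show that with high probability, uniformly for $k\le l$ in $\mathcal L$,
\begin{equation}
 U_k^TF^TFU_l=\zeta_{kl}U_k^TU_l+O(n^{-0.3}\phi),\qquad0\le\zeta_{kl}\le\phi,\qquad\zeta_{kk}=(1+o(1))z_k.
 \label{6.6}
\end{equation}
Fix indices $n^{0.8}\le k\le l<p$ with $l=k$ or $l-k\ge n^{0.8}$. Multiplying $G$ on the left by independent uniform rotations of $V_k$, $V_l\cap V_k^\perp$ and $V_l^\perp$ preserves its law and leaves $U_k,U_l$ unchanged. The middle space is omitted when $l=k$. So (F3) applies with $t=n^{-0.3}$ and failure probability $Ce^{-cn^{0.2}}$, which permits a union bound over all such pairs.

For $F=G^{-1}$ we use $Z=(G_pG_p^T)^+$ and the columns of $U_k$ and $U_l$. The former lie in $V_k$, so $\zeta_{kl}=\tr(G_k^TG_k)^{-1}/(2k)$. This is an average of variables with law $1/\chi^2_{2(n-k)+1}$. For $F=G^TJ$ we use $Z=GG^T$ and the columns of $JU_k$ and $JU_l$. The latter lie within distance $1/K_l$ of $V_l^\perp$. So for $l\in\mathcal L$ we may take for $\zeta_{kl}$ the mean eigenvalue on $V_l^\perp$, which has the law $\chi^2_{4(n-l)^2}/(2(n-l))$ for fixed $l$. In both cases $\|Z\|\le\phi$. All degrees of freedom exceed $n^{0.99}$, so chi-square concentration and another union bound complete \eqref{6.6}.

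By Step~3 and \eqref{6.6}, the matrix $W^TF^TFW$ differs from $\diag(2\zeta_{kk}K_kI_2)$ by $O(\phi n^{1.9})$. With \eqref{6.3}, \eqref{6.5} and Step~1 this gives the upper bound in \eqref{6.2}. For $k\in\mathcal L$, formulas \eqref{6.4} and \eqref{6.6} give
\[
 \|F\Pi_kJ^TF^T\|\ge K_k\sigma_{\min}(FU_k)^2-\phi\tau\ge\zeta_{kk}K_k-O(\phi n^{1.71}).
\]
For the other $k<p$ we have $z_kK_k\le\phi n^{1.95}$. The lower bound in \eqref{6.2} now follows from \eqref{2.3} and \eqref{6.3}.
\end{proof}

\section{Connections to related factorizations}
\label{sec:7}

The identity $G^TJG=R^T\widehat JR$ is a Cholesky-like factorization of a skew-symmetric matrix in the sense of~\cite{Bunch,BBFMW}. Theorem~\ref{tm6.2} thus gives the limit law of the optimally scaled factor of $G^TJG$ for Gaussian $G$.

If instead $G$ is Haar orthogonal, then $A=G^TJG$ is a uniformly random skew-symmetric orthogonal matrix. Here $DR=(SD^{-1})^{-1}G$, so $\kappa_2(DR)=\kappa_2(SD^{-1})$ for every $D$. The row norms of $DR$ are the column norms of $SD^{-1}$, interchanged within each pair. Theorems~\ref{tm4.3} and~\ref{tm5.2} therefore hold for $R$, with rows in place of columns. Moreover, $1/K$ is the spectral distance from $A$ to the skew-symmetric matrices having a singular leading submatrix of even order. By Theorem~\ref{tm3.2}(a), this distance to breakdown is distributed as the least of $n(n-1)/2$ independent uniform variables on $[0,1]$.

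\section{Examples}
\label{sec:8}

Both examples are evaluated from closed formulas.

\begin{example}
For $n=2$ the staircase has one cell, and $\sigma=1/K$ is uniform on $[0,1]$. The smallest angle between the ranges of $S_1$ and $S_2$ has sine $\sigma$, and $d_1=d_2=1/\sigma$. Hence
\[
 \kappa_2(\breve S)=\frac{\|P_1+P_2\|}\sigma=\frac{1+\sqrt{1-\sigma^2}}\sigma=\|2\Pi_1-I\|.
\]
The last norm is a lower bound for $\kappa_S$, so $\breve D$ is exactly optimal. We obtain $\PP(\kappa_S>t)=2t/(1+t^2)$ for $t\ge1$, in agreement with Corollary~\ref{cor4.4}.
\end{example}

\begin{example}
For matrices of order $1000$ we have $N=124750$, and Corollary~\ref{cor4.4} gives
\[
 \PP(\kappa_S\le5\cdot10^4)\le e^{-4.99}<0.007.
\]
This applies also to Haar orthogonal matrices. For more than $99\%$ of these perfectly conditioned matrices, both SR factors have condition number above $5\cdot10^4$ under every scaling.
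\end{example}

\section{Concluding remarks}

For a large left invariant matrix, the optimal condition number of $S$ is asymptotically determined by the single step that comes closest to breakdown. The scaling $\breve D$ attains it asymptotically and can be computed one pair of columns at a time. Theorem~\ref{tm5.2} is only a lower bound, and we have not determined whether $\log n$ is the exact order of the loss under equilibration. Rectangular matrices and column pivoting are not covered by our limit laws.

\end{document}
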